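# Beating Common Neighbors Is as Hard as Clustering in Stochastic Blockmodels

Claude

*Autonomous unpublished manuscript*

## Abstract

Recommending one link to one node looks far easier than clustering a whole network. We prove that in the stochastic blockmodel it is not, apart from what counting common neighbors already provides. Fix the number of clusters and the average degree. Any polynomial-time algorithm that improves on the precision of common neighbors by a constant can be converted into a polynomial-time clustering algorithm, at an arbitrarily small cost in degree. The converse also holds. Thus common neighbors is asymptotically optimal among all polynomial-time link predictors below the computational threshold for clustering, and suboptimal above it. The equivalence is unconditional, and it turns the Kesten–Stigum conjecture into a statement about this one heuristic. We also show that link prediction and clustering share a threshold when the degree grows.

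## 1 Introduction

Two basic tasks on a network are to suggest a link for a given node and to divide all nodes into groups. In the stochastic blockmodel, the first amounts to finding another member of the query node's cluster. The second asks for an estimate of every node's cluster.

Sarkar, Chakrabarti and Bickel [20] used this distinction to explain the success of the common neighbors heuristic. Since a recommender needs only a few good nodes, they argued, it faces an easier problem than spectral clustering does. They proved that common neighbors is consistent when the degree exceeds roughly $n^{1/2}$, and that a cleaning step lowers this to roughly $n^{1/3}$. Their co-authorship networks, however, have mean degrees of about four or five. At such degrees no method is consistent, and the question becomes whether any practical method can do better than common neighbors.

This question is computational. With many clusters, there are parameters at which exhaustive search finds the clusters but no known efficient algorithm does [1, 3]. An efficient recommender might still extract a little of this hidden information, since it has to name only one node. We show that it cannot do so without clustering the graph.

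We make four contributions.

(a) Below the clustering threshold, we give an asymptotically exact formula for the precision of *every* polynomial-time recommender. It depends only on the graph distance from the query to the recommended node, and common neighbors maximizes it.

(b) Above the threshold, we construct a recommender that beats common neighbors. The two problems therefore have the same threshold, wherever it lies.

(c) For growing degrees, up to $n^{1-\tau}$, we show that beating a random guess has the same threshold as clustering.

(d) We amplify clustering with constant probability to clustering with high probability. This connects our results to the usual form of the Kesten–Stigum conjecture.

## 2 Related Work

**Link prediction:** Common neighbors is a strong empirical baseline [12]. Theoretical accounts of such heuristics include [20, 21, 22]. These analyze particular scores, whereas we compare one score with all efficient algorithms.

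**Thresholds for clustering:** Let $d$ be the average degree and $\lambda$ the cluster strength, defined below. Decelle et al. [7] conjectured that the threshold for efficient clustering is the Kesten–Stigum bound $d\lambda^2=1$. For two clusters this is a theorem [13, 14, 15], and a recent preprint treats three [18]. Abbe and Sandon [1] proved, for every fixed number of clusters, that polynomial time suffices when $d\lambda^2>1$. Below the bound, low-degree polynomials fail [10, 23]. See [5, 6] for a growing number of clusters.

**Reductions:** The closest work is that of Ding, Hua, Slot and Steurer [8], who derive hardness of recovery from a version of the low-degree conjecture. They turn an estimate of the membership matrix with correlation $n^{-1/2+\delta}$ into a hypothesis test. One recommendation per node gives correlation of order $n^{-1/2}$, which common neighbors already attains. We must therefore exploit an improvement in the constant, and we must produce a clustering from it. Hardness amplification in a similar spirit is known for planted clique [9, 17].

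**Borrowed tools:** Cleaning with held-out edges appears in [20]. Our version adapts self-avoiding walks and color coding [2, 10, 13]. The separation of linear and nonlinear information on a tree follows the idea of robust reconstruction [11]. We also use the standard local tree approximation [14], edge cloning [4], validation on held-out edges [8, 10], and reverse hypercontractivity [16].

## 3 Proposed Work

**Model.** Fix $K\ge2$ and let $0<\lambda<1$. Each of $n$ nodes receives an independent uniform label $c_i\in[K]$. Put $X_{ij}=K\mathbf 1\{c_i=c_j\}-1$. In $\mathrm{SBM}(d,\lambda)$, edges are independent given the labels, with
$$P(i\sim j\mid c)=\frac dn(1+\lambda X_{ij}).$$
The query $q$ is a uniformly random node.

An algorithm is *efficient* if it runs in randomized polynomial time. It knows $K$, $d$ and $\lambda$. Our proofs apply equally to any time bound closed under polynomial overhead, including unlimited time. We use the following quantitative forms of the three problems in [20].

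**Problem 1** (Link Prediction). *Given $(G,q)$, output a node $v\ne q$ that is not adjacent to $q$. The precision is $P(c_v=c_q)$.*

**Problem 2** (Local Cluster Detection). *Given $(G,q)$, output a set $U$ with $\limsup_n E[\frac1n\sum_{v\in U}X_{qv}]>0$.*

**Problem 3** (Full Cluster Detection). *Given $G$, output a labeling whose expected agreement with $c$ has $\limsup$ greater than $1/K$.*

Agreement is the fraction of correct labels, maximized over renamings of the clusters. Problems 2 and 3 are equivalent (Lemma A.1).

The common neighbors rule recommends a non-neighbor that shares the most neighbors with $q$, breaking ties uniformly. For fixed $d$ and $\lambda$, its precision tends to
$$p_{\rm CN}(d,\lambda)=\frac1K+\Big(1-\frac1K\Big)\lambda^2\Big(1-e^{-d(1-e^{-d})}\Big).\tag{1}$$

### 3.1 Intuition and Result Summary

**The obstacle.** The depth-$R$ neighborhood of $q$ is typically a tree. If the labels at its boundary say almost nothing about $c_q$, then distant nodes are useless to any recommender. This familiar argument suffices for two clusters below the threshold. It fails for large $K$, where an algorithm with unlimited time can beat common neighbors below the Kesten–Stigum bound. A general proof must use the recommender's running time.

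**Synthetic queries.** We attach a tree of our own to chosen nodes $u_1,\dots,u_k$ and ask for a recommendation for its root. When $d\lambda^2<1$, the part of the root's signal that is additive in the boundary labels decays with $R$. A recommender that succeeds at long range must therefore exploit an interaction between at least two boundary labels.

**Short answers.** We let $u_1$ range over $L$ nodes, whose labels we guess, and let $u_2$ range over all nodes. These $Ln$ queries have only $n$ possible answers. Grouping them by answer gives a matrix of trace about $n/L$. If the recommender exploits an interaction, this matrix still captures a constant share of a cluster indicator vector.

**Cleaning.** Such a matrix removes most noise while retaining signal. For large $L$, it lets us find clusters from an arbitrarily small fraction of held-out edges.

## 4 Main Results

Let $T$ be a rooted tree of height at most $R$. Call its $t$ nodes of depth less than $R$ *inner*, and its $k$ nodes of depth $R$ *boundary*. Number the inner nodes $1,\dots,t$, with root $1$.

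For $u\in[n]^k$, the *graft* $G[u]$ is obtained by deleting all edges of $G$ at $1,\dots,t$ and inserting $T$, with its $i$th boundary node at $u_i$. The graft is *proper* if the $u_i$ are distinct and exceed $t$. Given a recommender $f$, draw its random coins once and fix them. Put $F(u)=f(G[u],1)$ if the graft is proper and this answer lies outside the inserted tree. Otherwise put $F(u)=0$.

Our reduction has two parts. The second uses a held-out multigraph $B$ of average degree $d_2$.

---
**Algorithm 1** Probing the recommender

1. **procedure** PROBE$(G,T,y)$, where $y\in[-1,1]^L$ and $k\ge2$
2. Draw independent uniform nodes $w_1,\dots,w_L,u_3,\dots,u_k$.
3. For $j\le L$ and $w\le n$, set $F'(j,w)\leftarrow F(w_j,w,u_3,\dots,u_k)$.
4. For $1\le v\le n$, set $m_v\leftarrow|F'^{-1}(v)|$ and $b_v(w)\leftarrow\sum_jy_j\mathbf 1\{F'(j,w)=v\}$.
5. **return** $N_y=\frac1L\sum_{v:m_v>0}b_vb_v^\top/m_v$

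---
**Algorithm 2** Cleaning with held-out edges

1. **procedure** CLEAN$(M,B,b)$
2. Set $\ell\leftarrow\lceil\log_2n\rceil$. Distribute the edges of $B$ independently and uniformly among $B_1,\dots,B_\ell$.
3. Set $Y_j\leftarrow B_j-\frac{d_2}{\ell n}\mathbf 1\mathbf 1^\top$.
4. Set $Z\leftarrow\sum_\pi Y_{\pi(1)}MY_{\pi(2)}\cdots MY_{\pi(\ell)}$, summing over permutations of $[\ell]$.
5. If $Z\neq0$, rescale so that $\|Z\|_F=n$. Set entries of absolute value above $b$ to zero.
6. **return** a uniformly random row of $Z/b$

---

Step 4 of CLEAN takes polynomial time by dynamic programming over the at most $2n$ subsets of $[\ell]$.

**Definition 4.1** (Easy and hard). *Clustering is easy at $(d,\lambda)$ if an efficient algorithm solves Problem 3 on $\mathrm{SBM}(d,\lambda)$. Otherwise it is hard.*

**Definition 4.2** (Clustering threshold). *For fixed $K$ and $\lambda$, let $d^*$ be the infimum of the degrees at which clustering is easy.*

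Deleting edges at random lowers $d$ and preserves $\lambda$, so clustering is easy at every $d>d^*$. By [1], $d^*\le1/\lambda^2$. Our first result describes all efficient recommenders below $d^*$.

**Theorem 4.1** (Only distance matters when clustering is hard). *Fix $0<d<d'$ and $\lambda$, and suppose that clustering is hard at $(d',\lambda)$. On $\mathrm{SBM}(d,\lambda)$, every efficient algorithm that maps $(G,q)$ to a node $v$ satisfies*
$$P(c_v=c_q)=\frac1K+\Big(1-\frac1K\Big)E\big[\lambda^{\operatorname{dist}(q,v)}\big]+o(1),\tag{2}$$
*where $\lambda^\infty=0$. In particular, every efficient algorithm for Problem 1 has precision at most $p_{\rm CN}(d,\lambda)+o(1)$.*

*Proof Sketch.* Full proofs of all results are in the supplementary material. We express the precision in terms of grafts onto uniformly random nodes. Answers inside the tree obey (2), because hardness makes the labels of random nodes unpredictable. For answers outside the tree, the additive part of the signal contributes $O((d\lambda^2)^{R/2})$. A nonvanishing contribution from any interaction would let PROBE and CLEAN solve Problem 3 at degree $d'$. We then let $R\to\infty$. $\square$

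The theorem applies to each entry of a recommendation list of bounded length. It also covers abstention, which we encode as the answer $v=q$. Even a recommender that answers only its favorite one percent of queries has precision at most $1/K+(1-1/K)\lambda^2+o(1)$ on them.

**Theorem 4.2** (Clustering beats common neighbors). *Fix $0<d<d'$ and $\lambda$. If clustering is easy at $(d,\lambda)$, then some efficient algorithm for Problem 1 on $\mathrm{SBM}(d',\lambda)$ has precision with $\limsup$ greater than $p_{\rm CN}(d',\lambda)$.*

*Proof Sketch.* We cluster the graph with a small neighborhood of $q$ removed, and use the result to break a tie between two nodes at distance two. The gain is a positive multiple of the squared overlap of the clustering. $\square$

The two theorems give the equivalence.

**Corollary 4.3.** *Common neighbors is asymptotically optimal among efficient recommenders for every $d<d^*$, and for no $d>d^*$. Hence the Kesten–Stigum conjecture $d^*=1/\lambda^2$ holds if and only if common neighbors is optimal for all $d<1/\lambda^2$.*

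We next consider growing degrees, including the polynomial degrees studied in [20]. Near the Kesten–Stigum bound we now have $\lambda\to0$, and the natural baseline is a random guess.

**Theorem 4.4** (Growing degrees). *Fix $\tau,\eta>0$. Let $d\to\infty$ with $d\le n^{1-\tau}$, and let $d\lambda^2$ be a positive constant.*

*(i) If clustering is hard at $(d,(1+\eta)\lambda)$, then every efficient algorithm for Problem 1 at $(d,\lambda)$ has precision $1/K+o(1)$.*

*(ii) If clustering is easy at $(d,\lambda)$, then some efficient algorithm for Problem 1 at $(d,\lambda)$ has precision with $\limsup$ greater than $1/K$.*

*Proof Sketch.* For (i), we resample only the edges at $q$. The answer has entropy at most $\log n$, so it explains a vanishing fraction of their total variance. This again gives a matrix of small trace, to which we apply CLEAN. Part (ii) follows from Problem 2. $\square$

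Clustering is often required to succeed with high probability. Since the region $d\lambda^2<1$ is open, the last result shows that this requirement gives an equivalent conjecture.

**Theorem 4.5** (Amplification). *Fix $0<d<d'$ and $0<\lambda<\lambda'<1$. If clustering is easy at $(d,\lambda)$, then for some $\delta>0$ an efficient algorithm attains agreement at least $1/K+\delta$ at $(d',\lambda')$, with probability tending to one along an infinite sequence of sizes.*

*Proof Sketch.* We run the given algorithm on many noisy subgraphs. Reverse hypercontractivity shows that some run succeeds, and held-out edges select a successful output. $\square$

## 5 Conclusions

In a blockmodel of bounded degree, common neighbors attains the best precision available in polynomial time until clustering itself becomes feasible. Asking for a single recommendation does not lower the computational threshold. Any constant improvement on the heuristic below the Kesten–Stigum bound would refute the conjecture of [7]. Our results do not settle that conjecture, and they say nothing exactly at $d=d^*$. They also keep $K$ fixed. Whether the equivalence survives for polynomially many clusters remains open.

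# Supplementary Material

Put $\kappa=K-1$. Let $\phi_0\equiv1,\phi_1,\dots,\phi_\kappa$ be an orthonormal basis of functions on $[K]$ under the uniform distribution, and write $\phi=(\phi_1,\dots,\phi_\kappa)$. Then $|\phi_r|\le\sqrt K$. If $\Phi$ is the $n\times\kappa$ matrix with rows $\phi(c_i)$, then $X=\Phi\Phi^\top$. For a matrix $M$, let $\|M\|$ be its operator norm and set
$$S(M)=\Phi^\top M\Phi/n.$$
Always $\|S(M)\|\le\kappa\|M\|$.

The labels are *balanced* if every cluster has size $n/K\pm n^{2/3}$. This holds with high probability (w.h.p.), and it gives $\Phi^\top\Phi/n=I+o(1)$. For $y\in[-1,1]^n$, let $\bar y_a$ be its mean on cluster $a$, and let $\operatorname{var}(\bar y)$ be the variance of these $K$ means. For balanced labels,
$$\|\Phi^\top y/n\|^2=\operatorname{var}(\bar y)+o(1).$$

## A Rounding and cleaning

**Lemma A.1.** *The following are equivalent: (i) Problem 3 is efficiently solvable; (ii) Problem 2 is efficiently solvable; (iii) an efficient algorithm outputs $y\in[-1,1]^n$ with $E\|\Phi^\top y\|/n\not\to0$. In (iii) we may take $y\in\{\pm1\}^n$.*

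*Proof.* Independent unbiased rounding to $\pm1$ changes $\Phi^\top y$ by $O(\sqrt n)$ in expectation. Given a sign vector as in (iii), match its two level sets to the clusters with largest and smallest $\bar y_a$. The agreement is at least
$$\frac1K+\frac{\max_a\bar y_a-\min_a\bar y_a}{2K}-o(1),$$
which gives (i). The set $U=\{v:y_v=y_q\}$ has objective value $\frac12E\|\Phi^\top y/n\|^2+o(1)$, which gives (ii).

Conversely, (ii) gives (iii) with $y=\mathbf 1_U$. If (iii) fails, then the indicator of each part of any efficient labeling has $\operatorname{var}(\bar y)\to0$ in probability. Each part then takes asymptotically the same share of every cluster, so (i) fails. $\square$

Let $\mathrm{PBM}(d,\lambda)$ be the multigraph whose edge multiplicities are independent Poisson variables with means $\frac dn(1+\lambda X_{ij})$. Loops have half this mean and count twice in the adjacency matrix. Their law does not depend on the labels, so an algorithm can generate them itself.

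The *ideal law* of $(c,G,B)$ has $G\sim\mathrm{SBM}(d,\lambda)$ and $B\sim\mathrm{PBM}(d_2,\lambda_2)$ independent given $c$. Two sequences of laws are *mutually contiguous* if they have the same events of vanishing probability.

**Lemma A.2** (Held-out edges). *In each case below, one can efficiently transform the input into $(G,B)$ so that the law of $(c,G,B)$ is mutually contiguous with the ideal law.*

*(a) The input is $\mathrm{SBM}(d',\lambda)$ with fixed $d'>d$ and $\lambda$, and $(d_2,\lambda_2)=(d'-d,\lambda)$.*

*(b) The input is $\mathrm{SBM}(d,(1+\eta)\lambda)$ as in Theorem 4.4, and $(d_2,\lambda_2)=(d,\eta\lambda/(2m_0))$, where $m_0=\lceil3/\tau\rceil$.*

*Proof.* (a) Double each edge independently with probability $1/n$, and compare the result with the loopless part of $\mathrm{PBM}(d',\lambda)$. A pair of multiplicity $0$, $1$ or $2$ contributes $O(n^{-2})$, $O(n^{-1})$ or $O(1)$, respectively, to the log likelihood ratio. Under both laws there are w.h.p. $O(n)$ edges and no triple edges, and the number of double edges is bounded in probability. The laws are therefore mutually contiguous.

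Splitting a Poisson multigraph at random gives independent Poisson multigraphs of degrees $d$ and $d_2$. Erase multiplicities in the first. Its edge probabilities differ from those of $\mathrm{SBM}(d,\lambda)$ by $O(n^{-2})$, so the total squared Hellinger distance is $O(1/n)$.

(b) Write $p=d/n$, and let $\alpha>\gamma$ be the two input edge probabilities. Let $\mu_1$ and $\mu_0$ be the ideal laws of $(G_{ij},B_{ij})$ within and across clusters, conditioned on $B_{ij}\le m_0$. The conditioning removes probability $O(n^{-3})$ per pair. Direct calculation gives
$$-(1+\tfrac\eta2+o(1))K\lambda p\le\log\frac{\mu_1}{\mu_0}\le(1+\tfrac\eta2+o(1))K\lambda.$$
On the other hand, $\log\frac\alpha\gamma\sim(1+\eta)K\lambda$ and $\log\frac{1-\alpha}{1-\gamma}\sim-(1+\eta)K\lambda p$. Hence, for large $n$,
$$\nu_1=\frac{(1-\gamma)\mu_1-(1-\alpha)\mu_0}{\alpha-\gamma},\qquad\nu_0=\frac{\alpha\mu_0-\gamma\mu_1}{\alpha-\gamma}$$
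are probability distributions. Sample from $\nu_1$ at each input edge and from $\nu_0$ at each non-edge. The output law is $\mu_1$ within clusters and $\mu_0$ across them. Its total variation distance from the ideal law is $O(1/n)$. $\square$

In both cases $\varepsilon=d_2\lambda_2^2$ is a positive constant. Put $C_0=\max(1,4K/\sqrt\varepsilon)$. It is essential that $C_0$ does not depend on the norm bound $\Delta$ in the next lemma.

**Lemma A.3** (Cleaning). *For each $\Delta\ge1$ there are constants $b,\delta>0$ with the following property. Fix balanced labels and a matrix $M\succeq0$ with*
$$\|M\|\le\Delta,\qquad\|M\|_F^2\le n,\qquad\|S(M)\|\ge C_0.$$
*If $B\sim\mathrm{PBM}(d_2,\lambda_2)$ and $n$ is large, then $y=\mathrm{CLEAN}(M,B,b)$ satisfies $E\|\Phi^\top y\|\ge\delta n$.*

*Proof.* Write $S=S(M)$ and $\sigma=\|S\|$, so $1\le\sigma\le2\Delta$. Consider $Z$ before Step 5. Positive rescaling does not affect the output, so multiply each $Y_j$ by $\ell/(d_2\lambda_2)$ and divide the sum by $\ell!$. Then $Y_j=X/n+\xi_j$, where the $\xi_j$ are independent, identically distributed and centered, with
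$$E[\xi_j(u,v)\xi_j(u',v')]=\frac{\ell}{\varepsilon n}(1+\lambda_2X_{uv})\big(\mathbf 1_{u=u',\,v=v'}+\mathbf 1_{u=v',\,v=u'}\big).\tag{3}$$
Thus $EZ=\Phi S^{\ell-1}\Phi^\top/n$. Since $S\succeq0$,
$$E\langle Z,X\rangle\ge n\sigma^{\ell-1}/2.\tag{4}$$
We will prove that $E\|Z\|_F^2=O(\sigma^{2\ell})$, with a constant depending only on $K$ and $\Delta$.

**Diagrams.** The quantity $\|Z\|_F^2$ is the average inner product of two words, given by independent random permutations. Expand every $Y_j$ as mean plus noise. A term has zero expectation unless both words contain the same noise matrices. The remaining terms are described by a matching of $s$ positions in the first word with $s$ positions in the second. A given matching is compatible with the permutations with probability
$$(\ell-s)!/\ell!\le(e/\ell)^s.$$
The term $s=0$ equals $\|EZ\|_F^2\le4\kappa\sigma^{2\ell}$.

For $s\ge1$, apply (3) to each matched pair. A *diagram* is a matching together with a choice, for each pair, of one of the two index identifications in (3). We also sum over the cluster labels of the two indices. For each pair, the nonnegative weights $1+\lambda_2X_{uv}$ sum to $K^2$ over these labels.

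The noise matrices cut each word into $s-1$ interior pieces and two end pieces. The inner product joins the two left end pieces into one matrix, and likewise the right ones. This leaves $2s$ matrices, which we call *gaps*.

A gap with no factor $X/n$ is *short*. It equals $M$ if it is interior, and $I$ if it is an end gap. A gap with $j\ge1$ such factors is *long*. Since $(XM/n)^j=\Phi S^{j-1}\Phi^\top M/n$, a long gap has rank at most $\kappa$ and norm at most $4\Delta^2\sigma^j$. There are $2(\ell-s)$ factors $X/n$ in total.

Each identified index joins two ends of gaps, so the gaps form disjoint *loops*. The sum over indices is a product of traces, one per loop. Each trace involves the gaps of that loop, possibly transposed, separated by coordinate projections onto clusters. Call a loop *short* if all its gaps are short. Call it a *rung* if it consists of exactly two short interior gaps. In absolute value:

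- a rung contributes at most $\|M\|_F^2\le n$;
- any other short loop contributes at most $n$ times the product of its gap norms;
- any remaining loop contributes at most $\kappa$ times the product of its gap norms.

A loop without end gaps alternates between the two words. In particular, a rung uses one interior gap from each. Suppose there are $s-r$ rungs, so $r\ge1$, and $m$ other short loops. Exactly $2r$ gaps lie outside rungs. With $C=(4\kappa\Delta^2)^2$, the diagram contributes at most
$$\Big(\frac e\ell\Big)^s\Big(\frac{K^2\ell}{\varepsilon n}\Big)^s\sigma^{2(\ell-s)}C^rn^{s-r+m}\le\sigma^{2\ell}\,4^{-s}C^rn^{m-r}.\tag{5}$$

**Counting.** Rungs join the matched pairs into $r$ runs. Each run occupies consecutive positions in both words, in the same or the opposite direction, and its direction determines its index identifications. A run is specified by two starting positions, a length and a direction. So there are at most $(2\ell^3)^r$ diagrams with $r$ runs.

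A short loop that is not a rung and has no end gap contains at least four gaps. Hence $m\le2+(2r-2)/4$, that is,
$$m-r\le3/2-r/2.$$
We use this bound when $s=\ell$. If $s<\ell$, each word contains a factor $X/n$, and there are two cases.

- *Both end gaps are short.* Each word has a long interior gap. Thus $r\ge2$ and $m\le2+(2r-4)/4\le r$. If $m=r$, then $r=2$ and each end gap is a loop by itself. The runs are a common prefix and a common suffix, giving at most $s-1$ diagrams.
- *An end gap is long.* Now $m\le1+(2r-2)/4\le r$. If $m=r$, then $r=1$ and the other end gap is a short loop by itself. The run is a common prefix or a common suffix, giving at most two diagrams.

Apart from these $s+1$ diagrams, $m-r\le\min(-1,1-r/2)\le-r/4$. Summing (5) gives
$$\frac{E\|Z\|_F^2}{\sigma^{2\ell}}\le4\kappa+\sum_{s=1}^{\ell-1}4^{-s}\Big[C^2(s+1)+\sum_{r\ge1}\Big(\frac{2C\ell^3}{n^{1/4}}\Big)^r\Big]+4^{-\ell}n^{3/2}\sum_{r\ge1}\Big(\frac{2C\ell^3}{n^{1/2}}\Big)^r.$$
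This is $O(1)$, because $4^{-\ell}\le n^{-2}$.

**Rounding.** Let $\rho=\langle Z,X\rangle/(n\|Z\|_F)\le K$, with $\rho=0$ if $Z=0$. By (4), the second moment bound and Cauchy–Schwarz, $E\rho_+^2\ge\delta_1^2$ for a constant $\delta_1>0$. Hence $\rho\ge\delta_1/2$ with probability bounded below.

On that event, rescaling gives $\langle Z,X\rangle\ge\delta_1n^2/2$. Take $b=4K/\delta_1$. The entries larger than $b$ in absolute value have absolute sum at most $n^2/b$, so removing them costs at most $\delta_1n^2/4$. Finally, the rows $Z_i$ satisfy $\langle Z,X\rangle\le\sqrt K\sum_i\|\Phi^\top Z_i\|$, which proves the claim. $\square$

**Proposition A.4.** *Assume the hardness hypothesis of Theorem 4.1 or Theorem 4.4(i). Let $N$ be efficiently computed from $G\sim\mathrm{SBM}(d,\lambda)$, with $0\preceq N\preceq I$. For every fixed $\theta\in(0,1]$, w.h.p.*
$$\|S(N)\|\le C_0\sqrt{\operatorname{tr}N/n+\theta}.\tag{6}$$

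*Proof.* Put $M=N/\sqrt{\operatorname{tr}N/n+\theta}$. Then $\|M\|\le\theta^{-1/2}$ and $\|M\|_F^2\le n$. Suppose (6) fails with probability not tending to zero. By Lemma A.3, under the ideal law CLEAN finds $y$ with $\|\Phi^\top y\|=\Omega(n)$ with probability not tending to zero. By contiguity, the same holds when $(G,B)$ is produced by Lemma A.2. Lemma A.1 then contradicts hardness. $\square$

We will apply (6) through the following observation. Hold $G$ and $c$ fixed. On an auxiliary probability space, let $F\in\{0,\dots,n\}$ and $z\in\mathbb R^n$ be random, with $Ezz^\top\preceq I$. Omitting values of probability zero, define
$$N=\sum_{v=1}^n\frac{E[z\mathbf 1_{F=v}]\,E[z\mathbf 1_{F=v}]^\top}{P(F=v)}.\tag{7}$$
Jensen's inequality gives $0\preceq N\preceq I$. By Cauchy–Schwarz, for every $x\in\mathbb R^\kappa$,
$$\sum_{v=1}^n\Big|E\Big[\mathbf 1_{F=v}\frac{\langle z,\Phi x\rangle}{\sqrt n}\Big]\Big|\le\|x\|\,\|S(N)\|^{1/2}.\tag{8}$$

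## B Bounded degree

Let $\mathcal N_R(q)$ be the rooted graph formed by $q$ and all edges with an endpoint within distance $R-1$ of $q$. For a tree $T$ as in Section 4, put
$$\mathrm{GW}(T)=\frac{d^{t+k-1}e^{-dt}}{|\operatorname{Aut}T|},\qquad W_T=\prod_{ij\in T}(1+\lambda X_{ij}).$$
The first quantity is the probability that a Galton–Watson tree with Poisson($d$) offspring, cut at depth $R$, is isomorphic to $T$. These probabilities sum to one, and the mean number of boundary nodes is $d^R$.

Weighting independent uniform labels by $W_T$ gives the broadcast process on $T$. Under this weighting, $EX_{1x}=\kappa\lambda^{|x|}$ for a node $x$ at depth $|x|$. This follows by integrating out one node at a time, using
$$E_{c_j}[1+\lambda X_{ij}]=1,\qquad E_{c_j}[(1+\lambda X_{ij})\phi(c_j)]=\lambda\phi(c_i).\tag{9}$$

Below, $u_1,\dots,u_k$ are independent uniform nodes, independent of $(G,c)$, and $c_u=(c_{u_1},\dots,c_{u_k})$. Improper grafts have probability $O(1/n)$ and are absorbed into error terms.

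**Lemma B.1** (Grafting). *For fixed $T$ and uniformly bounded $\Psi$ that is invariant under renumbering the nodes,*
$$E\big[\Psi(G,c,q)\mathbf 1\{\mathcal N_R(q)\cong T\}\big]=\mathrm{GW}(T)\,E\big[\Psi(G[u],c,1)W_T\big]+o(1).$$

*Proof.* There are $(1+o(1))n^{t+k-1}$ placements of $T$ rooted at $q$, and each occurrence is counted $|\operatorname{Aut}T|$ times. By symmetry, we may average over placements whose inner nodes are $1,\dots,t$.

Given $c$, the probability that the edges at these nodes are exactly the prescribed ones is $(d/n)^{t+k-1}W_T\Pi$, where $\Pi$ is the product of the non-edge probabilities. Always $\Pi\le1$, and $\Pi=e^{-dt}+o(1)$ for balanced labels. The event is conditionally independent of all other edges, and on it $G=G[u]$. $\square$

To obtain (1), take $R=2$. If $k\ge1$, common neighbors chooses a uniform boundary node, for which $X_{qv}$ has weighted mean $\kappa\lambda^2$. If $k=0$, it chooses a uniform non-neighbor, with mean $o(1)$. The Galton–Watson probability of $k\ge1$ is $1-e^{-d(1-e^{-d})}$, and $P(c_v=c_q)=(1+EX_{qv})/K$.

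The next two lemmas assume the hypothesis of Theorem 4.1. By edge deletion, clustering is then also hard at $(d,\lambda)$.

**Lemma B.2** (Random labels are unpredictable). *Fix $k$ and a function $h:[K]^k\to\mathbb R$ with uniform mean zero. If $g(G,u)\in[-1,1]$ is efficiently computable, then $E[g(G,u)h(c_u)]\to0$.*

*Proof.* By linearity, take $h(a)=\prod_i\phi_{r_i}(a_i)$ with, say, $r_1\ne0$. Draw $u_2,\dots,u_k$ and compute $y_w=g(G,w,u_2,\dots,u_k)$ for every node $w$. The expectation in question is at most $K^{k/2}E\|\Phi^\top y\|/n$ in absolute value. This tends to zero by Lemma A.1. $\square$

For an efficient recommender and the map $F$ of Section 4, define
$$\operatorname{bias}(h)=\sum_{v=1}^n\big|E_u[\mathbf 1\{F(u)=v\}h(c_u)]\big|.$$

**Lemma B.3** (Interactions are useless). *If $h(a)=\prod_i\phi_{r_i}(a_i)$ has at least two nonzero indices $r_i$, then $E\operatorname{bias}(h)\to0$.*

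*Proof.* Renumber the boundary so that $r_1,r_2\ne0$. Fix $L$, and make the random choices in PROBE once, using them for all inputs $y$.

Let $(j,w)$ be uniform on $[L]\times[n]$, and put $z=y_j\sqrt n\,e_w$, where $e_w$ is a standard basis vector. Then $Ezz^\top\preceq I$, and the matrix (7) for the pair $(F',z)$ is exactly $N_y$.

Set $y_j^*=\phi_{r_1}(c_{w_j})/\sqrt K$. Averaging over $u_1$ is the same as averaging over $w_1,\dots,w_L$ and $j$, with $u_1=w_j$. Move the averages over $w_1,\dots,w_L,u_3,\dots,u_k$ outside the absolute values in $\operatorname{bias}(h)$. Applying (8), with $x$ the $r_2$th basis vector, gives
$$E\operatorname{bias}(h)\le K^{k/2}E\|S(N_{y^*})\|^{1/2}.\tag{10}$$

Expanding the trace, we find
$$\frac{\operatorname{tr}N_y}{n}=\frac1L\sum_{j,j'}y_jy_{j'}\Gamma_{jj'},\qquad\Gamma_{jj'}=\frac1n\sum_{v:m_v>0}\frac{|\{w:F'(j,w)=F'(j',w)=v\}|}{m_v}.$$
Each $\Gamma_{jj'}$ lies in $[0,1]$ and is efficiently computable from $G$ and the sampled nodes. Lemma B.2 therefore gives $E[y_j^*y_{j'}^*\Gamma_{jj'}]\to0$ for $j\ne j'$. Since there are only $n$ possible answers,
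$$\sum_j\Gamma_{jj}=\frac{|\{v:m_v>0\}|}{n}\le1.$$
Hence $E\operatorname{tr}N_{y^*}/n\le1/L+o(1)$.

The vector $y^*$ is unknown, but it lies in a fixed set of at most $K^L$ vectors. For each of these, $N_y$ is efficiently computable. By a union bound, (6) with $\theta=1/L$ holds w.h.p. for all of them, and hence for $y^*$. Now (10) and Jensen's inequality give
$$\limsup_nE\operatorname{bias}(h)\le K^{k/2}C_0^{1/2}(2/L)^{1/4}.$$
Let $L\to\infty$. $\square$

***Proof of Theorem 4.1.*** Clustering is easy whenever the degree times $\lambda^2$ exceeds one [1]. Hence $d\lambda^2<d'\lambda^2\le1$.

Randomly renumbering the nodes before calling the algorithm changes neither side of (2). We may therefore apply Lemma B.1 to the conditional mean of $X_{qv}-\kappa\lambda^{\operatorname{dist}(q,v)}$ given $(G,c,q)$. Fix $R$ and $T$, let $v$ be the answer on $(G[u],1)$, and consider
$$D_T=E\big[(X_{1v}-\kappa\lambda^{\operatorname{dist}(1,v)})W_T\big].$$
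The inner labels are independent of $G[u]$ and of all other labels, so we can average them out.

*Answers inside the tree.* For a position $x$ in $T$, define
$$h_x(a)=E[(X_{1x}-\kappa\lambda^{|x|})W_T\mid c_u=a].$$
By (9), $h_x$ has uniform mean zero. The event that the answer occupies position $x$ is efficiently decidable. Its contribution to $D_T$ therefore vanishes by Lemma B.2.

*Answers outside the tree.* These have distance greater than $R$, so the distance term contributes at most $\kappa\lambda^R$ in absolute value. The other term is
$$E\big[\mathbf 1\{F(u)\ne0\}\langle\phi(c_{F(u)}),h(c_u)\rangle\big],\qquad h(a)=E[\phi(c_1)W_T\mid c_u=a].$$
By (9), $h$ has mean zero, and its conditional mean given $a_i$ is $\lambda^R\phi(a_i)$. Thus
$$h(a)=\lambda^R\sum_{i=1}^k\phi(a_i)+\tilde h(a),$$
where each coordinate of $\tilde h$ is a fixed linear combination of the products in Lemma B.3. By that lemma, $\tilde h$ contributes $o(1)$. The first part contributes at most
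$$\sqrt\kappa\,\lambda^RE\Big\|\sum_i\phi(c_{u_i})\Big\|\le\kappa\lambda^R\sqrt k+o(1).$$

We have shown that $\limsup_n|D_T|\le\kappa\lambda^R(1+\sqrt k)$. Sum over finite families of trees whose total Galton–Watson probability tends to one. By Lemma B.1 and Jensen's inequality,
$$\limsup_n\big|E[X_{qv}-\kappa\lambda^{\operatorname{dist}(q,v)}]\big|\le\kappa\big(\lambda^R+(d\lambda^2)^{R/2}\big).$$
Letting $R\to\infty$ proves (2).

Finally, common neighbors chooses a node at distance two whenever one exists. If none exists, every admissible answer has infinite distance. So it maximizes $\lambda^{\operatorname{dist}(q,v)}$ among admissible answers on every input. $\square$

***Proof of Theorem 4.2.*** Take $R=3$ and the following tree $T$. The root has two children. One has children $v_1,v_2$, and the other has the single child $v_3$. Each $v_i$ has a single child $u_i$. There are six inner nodes.

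On an input with $n+6$ nodes, follow common neighbors unless $\mathcal N_3(q)\cong T$. In that case, remove the inner nodes and retain each remaining edge with probability $d(n+6)/(d'n)$. Renumber the nodes at random and run the algorithm of Lemma A.1(iii), obtaining $y\in\{\pm1\}^n$. Recommend $v_1$ with probability
$$\tfrac12+\tfrac14(y_{u_1}-y_{u_2})y_{u_3},$$
and recommend $v_2$ otherwise.

An unbiased choice between $v_1$ and $v_2$ has the same limiting precision on $T$ as common neighbors. By Lemma B.1 at degree $d'$, our gain in $EX_{qv}$ is therefore
$$\tfrac14\mathrm{GW}(T)\,E\big[(X_{1v_1}-X_{1v_2})(y_{u_1}-y_{u_2})y_{u_3}W_T\big]+o(1).\tag{11}$$
In this expectation, $y$ is computed from an $\mathrm{SBM}(d,\lambda)$ graph and is independent of $u$.

Condition on $y$ and on balanced labels outside the inner nodes. Write $\bar y_a=m+g(a)$, where $g$ has mean zero. By (9), the conditional expectation in (11) is, up to $o(1)$,
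$$E_T\big[(X_{1v_1}-X_{1v_2})\,\lambda\big(g(c_{v_1})-g(c_{v_2})\big)\big(m+\lambda^3g(c_1)\big)\big],$$
where $E_T$ refers to the broadcast process. That process is invariant under permutations of $[K]$. Averaging over them removes the term containing $m$ and replaces $g(c_1)g(c_{v_i})$ by $\operatorname{var}(\bar y)X_{1v_i}/\kappa$. The gain is thus
$$\frac{\mathrm{GW}(T)\lambda^4}{4\kappa}\,E_T\big[(X_{1v_1}-X_{1v_2})^2\big]\,E\operatorname{var}(\bar y)+o(1).$$
The first expectation is a positive constant, and the second has positive $\limsup$. $\square$

## C Growing degree

***Proof of Theorem 4.4.*** For (ii), let $U$ solve Problem 2. Draw two uniform nodes, and return the first if it lies in $U$ and the second otherwise. Both are admissible w.h.p., and
$$EX_{qv}=E\Big[\frac1n\sum_{w\in U}X_{qw}\Big]+o(1).$$

For (i), random renumbering lets us take $q=1$. Put $p=d/n$. Fix the algorithm's coins, the other labels, and all edges not at node $1$. Let $F(a)$ be the answer when the row of node $1$ is $a=(a_w)_{w\ge2}$. Write $E_0$ for expectation over independent Bernoulli($p$) coordinates, and set
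$$\operatorname{bias}(H)=\sum_v|E_0[\mathbf 1_{F=v}H]|\le E_0|H|.$$
If $c_1=i$, the true row has density
$$\Lambda=\prod_{w\ge2}(1+\zeta_w),\qquad\zeta_w=\lambda\langle\phi(i),\phi(c_w)\rangle\frac{a_w-p}{1-p}.$$
Since $\sum_i\phi(i)=0$, it suffices to prove $E\operatorname{bias}(\Lambda-1)\to0$ for each $i\in[K]$.

**Linearization.** Fix $k$ and split the coordinates into $k$ nearly equal blocks. Write the product over block $j$ as $1+H_j+H_j'$, where $H_j$ is the sum of its $\zeta_w$. Let $\Lambda_{<j}$ be the product over earlier blocks. Then
$$\Lambda-1=\sum_j\Lambda_{<j}H_j+\sum_j\Lambda_{<j}H_j'.$$
Under $E_0$ the $\zeta_w$ are independent and centered, with variance $O(1/n)$. Hence $E_0\Lambda_{<j}^2=O(1)$ and $E_0(H_j')^2=O(k^{-2})$. The terms of the second sum are orthogonal, so that sum has bias $O(k^{-1/2})$.

Now fix $j$ and condition on the coordinates outside block $j$, which an algorithm can sample for itself. Put $z_w=(a_w-p)/\sqrt{p(1-p)}$ on the block and $z_w=0$ elsewhere. Define $N$ by (7). Since
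$$H_j=\sqrt{\frac{d\lambda^2}{1-p}}\;\frac{\langle z,\Phi\phi(i)\rangle}{\sqrt n},$$
inequality (8) and Cauchy–Schwarz give
$$E\operatorname{bias}(\Lambda_{<j}H_j)=O\big((E\|S(N)\|)^{1/2}\big).\tag{12}$$

**The trace is small.** For $w$ in the block, let $p_w=E_0[a_w\mid F]$, still conditionally on the other blocks. Write $\operatorname{kl}$ for binary relative entropy. The $a_w$ are independent, so their mutual informations with $F$ sum to at most its entropy:
$$\sum_wE_0\operatorname{kl}(p_w\|p)\le\log n.$$
For $p<1/2$ and $x\in[0,1]$, the refined Pinsker inequality [19] states that
$$\operatorname{kl}(x\|p)\ge\frac{\log((1-p)/p)}{1-2p}(x-p)^2.$$
Since $p\le n^{-\tau}$, it follows that
$$\operatorname{tr}N=\sum_w\frac{E_0(p_w-p)^2}{p(1-p)}=O(n/d)=o(n).$$

**Estimating $N$.** Replace the expectations in (7) by averages over $n^{20}$ independent samples of the block. We have $|z_w|\le\sqrt n$. By Hoeffding's inequality, w.h.p. every $P(F=v)$ and every coordinate of $E[z\mathbf 1_{F=v}]$ is estimated within $n^{-9}$.

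In Frobenius norm, values $v$ of probability below $n^{-4}$ contribute $O(1/n)$ in total to either matrix. The other values contribute total error $o(1)$. After dividing the estimate by its operator norm if that exceeds one, we have an efficiently computable $\hat N$ with $0\preceq\hat N\preceq I$ and $\|\hat N-N\|=o(1)$ w.h.p.

Apply Proposition A.4 to $\hat N$ with arbitrarily small $\theta$. It gives $E\|S(N)\|\to0$. By (12), $\limsup_nE\operatorname{bias}(\Lambda-1)=O(k^{-1/2})$. Let $k\to\infty$. $\square$

## D Amplification

We use the following case of reverse hypercontractivity [16]. On a finite product probability space, let $\mathcal T$ resample each coordinate independently with probability $2\zeta\in(0,1)$. Then every $g\ge0$ satisfies
$$E(\mathcal Tg)^{-\zeta}\le(Eg^\zeta)^{-1}.\tag{13}$$

***Proof of Theorem 4.5.*** By Lemma A.1, there are $\delta_0>0$ and an efficient algorithm that, for infinitely many $n$, outputs $y\in\{\pm1\}^n$ with $\|\Phi^\top y\|\ge\delta_0n$ with probability at least $\delta_0$. Call this event success.

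Choose $\eta>0$ and $d_1$ with $(1+\eta)d<d_1<d'$, and consider an input of size $n'=\lceil(1+\eta)n\rceil$. By Lemma A.2(a), we may assume that we have $G\sim\mathrm{SBM}(d_1,\lambda')$ and $B\sim\mathrm{PBM}(d_2,\lambda')$, independent given the labels, with $d_2=d'-d_1$.

Draw $\lceil\log n\rceil$ uniformly random ordered subsets of $n$ nodes. Make $\lceil\log n\rceil$ independent noisy copies of each induced subgraph of $G$. In a noisy copy, each pair keeps its status with probability $\theta$ and is otherwise replaced by a Bernoulli($r$) variable, where
$$\theta=\frac{d\lambda n'}{d_1\lambda'n},\qquad(1-\theta)r=\frac dn\Big(1-\frac\lambda{\lambda'}\Big).$$
Here $\theta$ is bounded away from one, and each copy has law $\mathrm{SBM}(d,\lambda)$. Run the given algorithm on every copy and pad its outputs with zeros.

**Some subset has good labels.** Call a label sequence *good* if its conditional success probability is at least $\delta_0/2$. Good sequences have uniform measure at least $\delta_0/2$.

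Let $\mu_m$ be the law of the cluster sizes of $m$ uniform labels. Given input cluster sizes $\mathbf n'$, an ordered subset has a specified label sequence, with sizes $\mathbf n$, with probability
$$K^{-n}\,\frac{\mu_{n'-n}(\mathbf n'-\mathbf n)}{\mu_{n'}(\mathbf n')}.$$
By Stirling's formula, the ratio is bounded below by a positive constant whenever both size vectors are within $C\sqrt n$ of their means. For large $C$, the good sequences in this range have measure at least $\delta_0/4$. Thus, whenever $\mathbf n'$ is in this range, some sampled subset is good w.h.p. Letting $C\to\infty$ removes the restriction on $\mathbf n'$.

**Some run succeeds.** Condition on the labels and the subsets, and take the first good subset. Whatever a pair's input status, each output value has probability at least $2\zeta$ times its marginal probability, for a constant $\zeta>0$. The noise therefore factors into a channel with the same output marginals, followed by $\mathcal T$.

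Let $g$ be the success probability as a function of the noisy copy. Since $0\le g\le1$, we have $Eg^\zeta\ge\delta_0/2$. Let $\psi$ be the success probability given $G$. Jensen's inequality and (13) give $E\psi^{-\zeta}\le2/\delta_0$. Hence $\psi\ge1/\sqrt{\log n}$ w.h.p., and so w.h.p. one of the runs on this subset succeeds.

**Selection.** Score each candidate by $y^\top(B-\frac{d_2}{n'}\mathbf 1\mathbf 1^\top)y$. Given the candidates and labels, this has mean $\frac{d_2\lambda'}{n'}\|\Phi^\top y\|^2$ and variance $O(n)$. By Chebyshev's inequality, w.h.p. all $O(\log^2n)$ scores are within $n^{2/3}$ of their means. The highest-scoring candidate then satisfies $\|\Phi^\top y\|\ge(\delta_0-o(1))n$. The rounding in Lemma A.1 turns it into a labeling with agreement at least $1/K+\delta$ w.h.p., for a constant $\delta>0$. $\square$
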